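\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\crefname{theorem}{Theorem}{Theorems}
\crefname{lemma}{Lemma}{Lemmas}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}

\title[Elias's bound with a fixed list size]{No fixed list size attains
Elias's bound on four or more symbols, while vector codes can exceed it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set $C\subset\{1,\dots,q\}^n$ is a list-$L$ code if any $L+1$ of its words
show all $q$ symbols in some coordinate.  Trifferent codes are the case $q=3$,
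$L=2$.  Elias's bound is $|C|\le L(q/(q-1))^n$, and its base is approached as
$L\to\infty$.  We prove that for $q\ge4$ the base is never attained: for every
fixed $L$ there is $c>0$ such that
\[
        |C|\le \left(\frac q{q-1}\right)^n e^{-cn}
\]
for large $n$.  More generally, no fixed list size attains the capacity of
zero-error list recovery with input lists of size $\ell$, where $3\le\ell<q$.
We also replace the symbols by unit vectors in $\bbR^q$, $q\ge3$, and ask for
an orthonormal basis in some coordinate.  For every sufficiently large fixed
$L$, such vector codes exceed Elias's bound by an exponential factor.  Their
limiting rate as $L\to\infty$ lies between two positive absolute constants,
whereas the discrete rate is at most of order $1/q$.
\end{abstract}

\maketitle

\section{Introduction}

Write $[q]=\{1,\dots,q\}$.  We call $C\subset[q]^n$ a \emph{list-$L$ code} if
for any $L+1$ distinct words of $C$ there is a coordinate in which all $q$
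symbols occur.  These are the zero-error codes with list size $L$ for the
$q/(q-1)$ channel, whose output can be any symbol other than its input.  The
case $L=q-1$ is perfect hashing \cite{FK}, and the case $q=3$, $L=2$ is
trifference.  Elias \cite{Elias} showed that
\begin{equation}\label{eq:elias}
        |C|\le L\left(\frac q{q-1}\right)^n,
\end{equation}
and that the optimal exponential base tends to $q/(q-1)$ as $L\to\infty$.
This leaves the question of whether some finite list size already reaches the
limit.

For trifferent codes, Bhandari and Khetan improved \eqref{eq:elias} by
polynomial factors \cite{BK1,BK3}.  Girardi, Della Fiore, Lami and Dalai
\cite{GDLD} recently proved that the base is strictly below $3/2$.  For large
$q$, the rate is known to be exponentially small in $q$ for list sizes up to a
small multiple of $q\ln q$ \cite{FK,BR}.  In each of these results $L$ is
bounded in terms of $q$.  For binary codes correcting a positive fraction of
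errors, Blinovsky \cite{Blinovsky} showed that the list size must diverge near
capacity.  In the present setting, the results of that kind that we know of
assume a random or a linear code; see, for example, \cite{GLMRSW}.

We answer the question for all $q\ge4$ and all $L$, with no assumption on the
code.  The proof applies to zero-error list recovery.  An \emph{$\ell$-box} is
a product of $\ell$-element subsets of the alphabet.  If every $\ell$-box
contains at most $L$ words of $C$, then averaging over boxes gives
$|C|\le L(q/\ell)^n$, and random codes approach this base as $L\to\infty$.
List-$L$ codes correspond to $\ell=q-1$.

\begin{theorem}\label{thm:main}
Let $3\le\ell<q$ and $L\ge1$ be integers.  There is $c=c(q,\ell,L)>0$ such
that the following holds for all sufficiently large $n$.  If every $\ell$-box
contains at most $L$ words of $C\subset[q]^n$, then
\[
        |C|\le\left(\frac q\ell\right)^n e^{-cn}.
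\]
In particular, for $q\ge4$ and every $L$, the zero-error list-$L$ capacity of
the $q/(q-1)$ channel is strictly less than $\log\frac q{q-1}$.
\end{theorem}

Our second result concerns the geometric version of the problem.  Call
$C\subset(S^{q-1})^n$ a \emph{vector list-$L$ code} if for any $L+1$ distinct
words of $C$ there is a coordinate in which their entries include an
orthonormal basis of $\bbR^q$.  Let $V_{q,L}(n)$ be the largest size of such a
code.  The case $q=3$, $L=2$ is vector trifference, introduced by Bhandari and
Khetan \cite{BK2}.  They showed that the base $3/2$ remains an upper bound, and
Della Fiore \cite{DF} sharpened this to $V_{3,2}(n)\le(1+o(1))(3/2)^n$.  These
bounds leave open whether vectors give any advantage over symbols.  For long
lists they do.

Say that a subset of $S^{q-1}$ is \emph{basis-free} if it contains no
orthonormal basis of $\bbR^q$, and put
\[
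        \alpha_q:=\inf_\nu\ \max\{\nu(A):A\text{ is basis-free}\},
\]
where $\nu$ ranges over the finitely supported probability measures on
$S^{q-1}$.

\begin{theorem}\label{thm:vector}
For every $q\ge3$,
\[
        \lim_{L\to\infty}\liminf_{n\to\infty}V_{q,L}(n)^{1/n}
        =\lim_{L\to\infty}\limsup_{n\to\infty}V_{q,L}(n)^{1/n}
        =\frac1{\alpha_q}>\frac q{q-1}.
\]
Moreover, there is an absolute constant $c_0>0$ such that
$c_0\le\alpha_q\le1-c_0$ for all $q\ge3$.
\end{theorem}

Thus, already over $S^2$, vector codes with a suitable fixed list size are
exponentially larger than ternary codes with any fixed list size.  In dimension
$q$, the limiting vector rate exceeds the discrete one by a factor of order
$q$.

We outline the proof of \cref{thm:main}.  Around a fixed word of a trifferent
code, the other words define disjoint subcubes of a binary cube.  This is the
centered packing argument of \cite{DF}.  We use the same subcubes, but we show
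that they must overlap if the code is close to Elias's bound.  We then move
inside one subcube and repeat.  Each move puts one more word in a common box,
so it cannot be repeated indefinitely.

To force an overlap we use a sum of squares and a test polynomial, both taken
from \cite{GDLD}.  There the off-diagonal terms are controlled by averaging over
the center and by a Sidon property special to trifferent codes.  Neither is
available in our iteration.  We use two new ingredients instead.  The first is
a weighted centered inequality, valid for each center separately, which for
$\ell\ge3$ gives an exponential saving on pairs of distant subcubes.  The second
is a reduction showing that many pairs of close subcubes would produce a
counterexample in which a certain list size is halved.

\section{A centered inequality with slack}\label{sec:centered}

In this section and the next two, fix $\ell\ge3$ and $L\ge1$.  We work over the
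alphabet
\[
        \Sigma=\Sigma_0\cup\{+1,-1\},\qquad |\Sigma|=\ell+1,
\]
and call the $\ell-1$ symbols of $\Sigma_0$ \emph{neutral}.  A \emph{family} of
length $n$ is a finite multiset $X$ of words in $\Sigma^n$.  Members are always
counted with multiplicity, and $x\ne y$ means that $x$ and $y$ are different
members.  A family is \emph{admissible} if every $\ell$-box contains at most $L$
of its members.

The \emph{pattern} $\bar x\in\{0,+1,-1\}^n$ of a word $x$ is obtained by
replacing all neutral symbols by $0$.  The \emph{support} of $x$ and its
subcube are
\[
        S(x)=\{i:\bar x_i\ne0\},\qquad
        B_x=\{v\in\{\pm1\}^n:v_i=x_i\text{ for all }i\in S(x)\}.
\]
Let $\mu$ be the uniform probability measure on $\{\pm1\}^n$.  The \emph{mass}
of $X$ is
\[
        \lambda(X)=\sum_{x\in X}\mu(B_x)=\sum_{x\in X}2^{-|S(x)|}.
\]

We begin with the weighted form of Elias's pruning argument.

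\begin{lemma}\label{lem:pruning}
Let $X$ be admissible.  For each $i\in[n]$, let $c_i>0$ and let
$\phi_i:\Sigma\to[0,c_i]$ satisfy
$\sum_{\sigma\in\Sigma}\phi_i(\sigma)\le\ell c_i$.  Then
\[
        \sum_{y\in X}\prod_{i=1}^n\phi_i(y_i)\le L\prod_{i=1}^nc_i.
\]
\end{lemma}

\begin{proof}
For each $i$, the $\ell+1$ numbers $1-\phi_i(\sigma)/c_i$ are nonnegative and
have sum at least $1$.  We can therefore delete one random symbol in coordinate
$i$ so that each $\sigma$ survives with probability at least
$\phi_i(\sigma)/c_i$.  Do this independently in all coordinates.  A member $y$
survives with probability at least $\prod_i\phi_i(y_i)/c_i$, and there are never
more than $L$ survivors.
\end{proof}

Put $w(\sigma)=1$ for $\sigma\in\Sigma_0$ and $w(\pm1)=1/2$.  For a real
parameter $s$, define
\[
        K_s(x,y):=\prod_{i=1}^n w(x_i)w(y_i)(1+s\bar x_i\bar y_i).
\]
A coordinatewise check gives
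\begin{equation}\label{eq:K1}
        K_1(x,y)=\mu(B_x\cap B_y),\qquad
        K_s(x,x)=\left(\frac{1+s}4\right)^{|S(x)|}.
\end{equation}

\begin{lemma}\label{lem:slack}
Let $X$ be admissible.  Suppose that all supports have size $k$ and that the
patterns of any two different members differ in at least $d$ coordinates.  Then,
for every $x\in X$ and $0\le u\le\ln2$,
\[
        \sum_{y\ne x}|K_{e^u}(x,y)|\le L\,e^{-ud/10}K_{e^u}(x,x).
\]
\end{lemma}

\begin{proof}
Write $e^u=1+t$, so that $0\le t\le1$.  For $i\notin S(x)$, take $\phi_i=w$ and
$c_i=1$.  The values of $w$ sum to $\ell$.  For $i\in S(x)$, take $c_i=1+t/2$
and
\[
        \phi_i(\sigma)=
        \begin{cases}
        1+t/2, & \sigma=x_i,\\
        1+t/5, & \sigma\in\Sigma_0,\\
        (1+t/5)\,t/2, & \sigma=-x_i.
        \end{cases}
\]
These values lie in $[0,c_i]$, and
\begin{equation}\label{eq:slack}
        \ell c_i-\sum_{\sigma\in\Sigma}\phi_i(\sigma)
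        =(\ell-1)\frac{3t}{10}-\frac t2\left(1+\frac t5\right)\ge0,
\end{equation}
because $\ell\ge3$ and $t\le1$.  So \cref{lem:pruning} applies.

Let $m(y)$ be the number of $i\in S(x)$ with $y_i\ne x_i$.  By the choice of the
functions $\phi_i$,
\[
        2^{-k}\prod_{i=1}^n\phi_i(y_i)=(1+t/5)^{m(y)}\,|K_{1+t}(x,y)|.
\]
Hence
\[
        \sum_{y\in X}(1+t/5)^{m(y)}|K_{1+t}(x,y)|
        \le L\,2^{-k}(1+t/2)^k=L\,K_{1+t}(x,x).
\]
The patterns of $x$ and $y$ differ in $m(y)+|S(y)\setminus S(x)|$ coordinates.
Since the supports have equal size,
\[
        |S(y)\setminus S(x)|=|S(x)\setminus S(y)|\le m(y).
\]
Thus $m(y)\ge d/2$ for $y\ne x$.  Finally,
$1+t/5=\frac45+\frac15e^u\ge e^{u/5}$ by convexity, and the lemma follows.
\end{proof}

\section{An overlap estimate}\label{sec:overlap}

We now turn \cref{lem:slack} into a lower bound on the intersections of the
subcubes.  The following polynomial is the one used in
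\cite[Lemma~4]{GDLD}.  We prove the properties that we need.

\begin{lemma}\label{lem:test}
Let $R$ be a positive even integer, and let
\[
        h(z):=(1-z)^R\sum_{j=0}^{R-1}\binom{R-1+j}jz^j.
\]
Then
\begin{equation}\label{eq:flat}
        h(z)=1+\sum_{m=R}^{2R-1}h_mz^m
        \qquad\text{with}\qquad \sum_{m=R}^{2R-1}|h_m|\le8^R,
\end{equation}
and, for every real $Z$,
\begin{equation}\label{eq:small}
        0\le h(e^Z)\le e^{-R+6R|Z|}.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in[0,1]$, consider independent trials with success probability $z$.  Then
$h(z)$ is the probability that the $R$-th failure precedes the $R$-th success.
Hence $h(z)+h(1-z)=1$, that is,
\[
        1-h(z)=z^R\sum_{j=0}^{R-1}\binom{R-1+j}j(1-z)^j.
\]
The binomial coefficients here sum to $\binom{2R-1}R\le4^R$, which gives
\eqref{eq:flat}.

Since $R$ is even, $h(e^Z)\ge0$.  The definition of $h$ also gives
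\[
        h(e^Z)\le\bigl(4|1-e^Z|\max\{1,e^Z\}\bigr)^R
        \le\bigl(4|Z|e^{2|Z|}\bigr)^R.
\]
Now use $4|Z|\le e^{4|Z|-1}$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $0<\delta\le1$, put $\tau=\delta^2/90000$, and let $k\ge2/\tau$.  Let $X$ be
an admissible family of mass $\lambda$.  Suppose that all supports have size $k$
and that the patterns of any two different members differ in at least
$\delta k$ coordinates.  Then, summing over ordered pairs,
\[
        \sum_{x\ne y}\mu(B_x\cap B_y)
        \ge\frac34\lambda^2-3(L+2)\lambda e^{-\tau k/2}.
\]
\end{lemma}

\begin{proof}
Expanding the product that defines $K_s$, we obtain
\[
        P(s):=\sum_{x,y\in X}K_s(x,y)
        =\sum_{T\subseteq[n]}s^{|T|}
        \Bigl(2^{-k}\sum_{x\in X}\prod_{i\in T}\bar x_i\Bigr)^2.
\]
So $P$ has nonnegative coefficients and constant term $\lambda^2$.  Write
$P=\Delta+N$, where
\[
        \Delta(s)=\sum_{x\in X}K_s(x,x)=\lambda\left(\frac{1+s}2\right)^k,
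        \qquad
        N(s)=\sum_{x\ne y}K_s(x,y).
\]
By \eqref{eq:K1}, the sum to be estimated is $N(1)$.

Put $\Lambda=100/\delta$, so that $\tau=1/(9\Lambda^2)$.  Let $R$ be the largest
even integer not exceeding $\tau k$, and take $h$ from \cref{lem:test}.  For a
polynomial $G(s)=\sum_jg_js^j$, define
\[
        \cH(G):=\sum_jg_j\,h\bigl(e^{\Lambda(j/k-1/2)}\bigr).
\]
We estimate this linear functional on $P$, $\Delta$ and $N$.

All terms of $\cH(P)$ are nonnegative.  Keeping the term $j=0$ and using
\eqref{eq:flat}, we get
\begin{equation}\label{eq:HP}
        \cH(P)\ge\lambda^2h(e^{-\Lambda/2})
        \ge\lambda^2\bigl(1-(8e^{-50})^R\bigr)\ge\frac34\lambda^2.
\end{equation}

Next, let $J$ have distribution $\operatorname{Bin}(k,1/2)$ and put
$Z=\Lambda(J/k-1/2)$.  Then $\cH(\Delta)=\lambda\,\bbE[h(e^Z)]$.  For every real
$u$,
\begin{equation}\label{eq:mgf}
        \bbE\bigl[e^{u(J-k/2)}\bigr]=\cosh(u/2)^k\le e^{ku^2/8}.
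\end{equation}
Apply \eqref{eq:small}, and then \eqref{eq:mgf} with $u=\pm6R\Lambda/k$.  Since
$R\le k/(9\Lambda^2)$, this gives
\begin{equation}\label{eq:HD}
        \cH(\Delta)\le2\lambda\exp\left(-R+\frac{9\Lambda^2R^2}{2k}\right)
        \le2\lambda e^{-R/2}.
\end{equation}

Finally, put $u_m=\Lambda m/k$.  By \eqref{eq:flat},
\[
        \cH(N)=N(1)+\sum_{m=R}^{2R-1}h_m\,e^{-u_mk/2}N(e^{u_m}).
\]
In this range $u_m\le2\Lambda\tau=\delta/450$.  Summing \cref{lem:slack} over
$x$, with $d=\delta k$, and using \eqref{eq:mgf}, we find
\[
\begin{aligned}
        e^{-u_mk/2}|N(e^{u_m})|
        &\le L\lambda\exp\left(\frac{ku_m^2}8-\frac{u_m\delta k}{10}\right)\\
        &\le L\lambda e^{-u_m\delta k/20}=L\lambda e^{-5m}.
\end{aligned}
\]
Therefore
\begin{equation}\label{eq:HN}
        |\cH(N)-N(1)|\le L\lambda(8e^{-5})^R\le L\lambda e^{-R/2}.
\end{equation}

Since $\cH(N)=\cH(P)-\cH(\Delta)$, the estimates \eqref{eq:HP}, \eqref{eq:HD}
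and \eqref{eq:HN} give
\[
        N(1)\ge\frac34\lambda^2-(L+2)\lambda e^{-R/2}.
\]
The lemma follows because $R>\tau k-2$.
\end{proof}

\section{Descent on the list size}\label{sec:descent}

We attach two list sizes to a family $X$.  A \emph{pattern box} is a product of
two-element subsets of $\{0,+1,-1\}$.  Let $a(X)$ be the largest number of
members whose patterns lie in one pattern box, and let
\[
        b(X):=\max_{v\in\{\pm1\}^n}|\{x\in X:v\in B_x\}|.
\]
The condition $v\in B_x$ says that $\bar x\in\prod_i\{0,v_i\}$.  Also, each
two-element subset of $\{0,+1,-1\}$ corresponds to at most $\ell$ symbols of
$\Sigma$.  Hence every nonempty admissible family satisfies
\[
        1\le b(X)\le a(X)\le L.
\]

Let $D\subseteq[n]$ and let $\Pi$ be a pattern box on the coordinates in $D$.
The \emph{restriction} of $X$ by $(D,\Pi)$ is obtained by keeping the members
whose patterns on $D$ lie in $\Pi$ and then deleting the coordinates in $D$.
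Any box on the remaining coordinates can be combined with $\Pi$.  Restriction
therefore preserves admissibility and does not increase $a(X)$.  Passing to a
subfamily preserves admissibility and increases neither $a(X)$ nor $b(X)$.

A sequence of admissible families $X$, with lengths $n\to\infty$, is
\emph{critical} if
\[
        \lambda(X)\ge e^{-o(n)}
\]
and there is a constant $\rho>0$ such that every support has size at least
$\rho n$.  We omit the index of the sequence and freely discard finitely many
terms.

\begin{lemma}\label{lem:descent}
There is no critical sequence.
\end{lemma}

\begin{proof}
Suppose otherwise.  Every critical sequence has a subsequence along which
$(a(X),b(X))$ is constant.  Choose a critical sequence for which this constant
pair $(a,b)$ is lexicographically smallest.

\smallskip
\emph{Step 1: removing close pairs.}
Call $x\in X$ \emph{$\delta$-crowded} if there is a member $y\ne x$ whose pattern
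differs from $\bar x$ in at most $\delta n$ coordinates.  We claim that, for some
fixed $\delta\in(0,1]$, the $\delta$-crowded members have mass at most
$\lambda(X)/2$ in all but finitely many terms of the sequence.

If not, there are a subsequence and numbers $\delta=o(1)$ along it for which the
$\delta$-crowded members have mass at least $\lambda(X)/2$.  For each such member
$x$, choose $y$ as in the definition, and assign to $x$ the pair
\[
        D=\{i:\bar x_i\ne\bar y_i\},\qquad
        \Pi=\prod_{i\in D}\{\bar x_i,\bar y_i\}.
\]
There are at most $\sum_{j\le\delta n}\binom nj3^j=e^{o(n)}$ possible pairs.
Hence one pair $(D,\Pi)$ is assigned to a subfamily $Y$ of mass at least
$e^{-o(n)}$.

Let $X'$ be the restriction of $X$ by this pair, and divide its members into
classes according to their patterns.  Each class has at most $L$ members.  Every
$x\in Y$ survives the restriction and falls in the same class as its partner
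$y$.  Form $X''$ by keeping one member from each class of size at least two.
Deleting coordinates cannot decrease $2^{-|S(x)|}$, so
\[
        \lambda(X'')\ge\lambda(Y)/L\ge e^{-o(n)}.
\]
The length and the support sizes have decreased by only $o(n)$.  Thus the
families $X''$ form a critical sequence.  However, a pattern box containing the
patterns of $r$ members of $X''$ contains those of at least $2r$ members of
$X'$.  Hence $a(X'')\le a/2<a$, contrary to minimality.  This proves the claim.

Fix $\delta$ as in the claim and delete the $\delta$-crowded members.  Among the
remaining members, keep those with the support size $k$ that carries the most
mass.  We lose a factor of at most $2(n+1)$, so the resulting families, still
denoted by $X$, form a critical sequence.  They satisfy $a(X)\le a$ and
$b(X)\le b$.  All their supports have size $k\ge\rho n$, and any two of their
patterns differ in more than $\delta n\ge\delta k$ coordinates.

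\smallskip
\emph{Step 2: moving into a subcube.}
Write $\lambda=\lambda(X)$.  Since $\lambda\ge e^{-o(n)}$ and $k\ge\rho n$,
\cref{lem:overlap} gives, for large $n$,
\[
        \sum_{x\ne y}\mu(B_x\cap B_y)\ge\frac{\lambda^2}2
        =\frac\lambda2\sum_{x\in X}\mu(B_x).
\]
So some $x\in X$ satisfies
\begin{equation}\label{eq:link}
        \sum_{y\ne x}\frac{\mu(B_x\cap B_y)}{\mu(B_x)}\ge\frac\lambda2.
\end{equation}
Remove $x$ from $X$, and let $X^*$ be the restriction of the remaining family by
\[
        D=S(x),\qquad\Pi=\prod_{i\in S(x)}\{0,\bar x_i\}.
\]
A member $y\ne x$ survives exactly when $B_x\cap B_y\ne\varnothing$.  Its new
support is $S(y)\setminus S(x)$, and
\[
        2^{-|S(y)\setminus S(x)|}=\frac{\mu(B_x\cap B_y)}{\mu(B_x)}.
\]
Thus $\lambda(X^*)\ge\lambda/2$ by \eqref{eq:link}.

For a surviving $y$, the patterns $\bar x$ and $\bar y$ differ only on
$S(x)\mathbin{\triangle}S(y)$.  The two supports have the same size, so
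$|S(y)\setminus S(x)|\ge\delta n/2$.  In particular, the length of $X^*$ lies
between $\delta n/2$ and $n$.  It follows that the families $X^*$ form a critical
sequence, with $a(X^*)\le a$.

Suppose that a point of the smaller binary cube lies in $r$ subcubes of $X^*$.
Extend it by the signs of $x$ on $S(x)$.  The extended point lies in the
corresponding $r$ subcubes of $X$, and also in $B_x$.  Hence $b(X^*)\le b-1$,
which contradicts the minimality of $(a,b)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
If the theorem fails, there are codes $C\subset[q]^n$, with $n\to\infty$, that
have at most $L$ words in each $\ell$-box and satisfy
$|C|\ge(q/\ell)^ne^{-o(n)}$.

Independently in each coordinate, choose a uniformly random injection of $\Sigma$
into $[q]$.  Keep the words of $C$ whose symbols all lie in the images, and regard
them as words over $\Sigma$.  Let $X$ consist of those with support of size at
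least $n/(2\ell)$.  This family is admissible.

A given symbol becomes neutral with probability $(\ell-1)/q$.  It becomes a sign
with probability $2/q$, and then contributes a factor $1/2$ to the mass.
Therefore
\[
\begin{aligned}
        \bbE[\lambda(X)]
        &=|C|\sum_{k\ge n/(2\ell)}\binom nk
        \left(\frac1q\right)^k\left(\frac{\ell-1}q\right)^{n-k}\\
        &=|C|\left(\frac\ell q\right)^n
        \bbP\left[\operatorname{Bin}\left(n,\frac1\ell\right)
        \ge\frac n{2\ell}\right]\ge e^{-o(n)}.
\end{aligned}
\]
Suitable choices of the injections give a critical sequence, contradicting
\cref{lem:descent}.
\end{proof}

\section{Codes over the sphere}\label{sec:sphere}

We turn to \cref{thm:vector}.  The formula for the limit follows by Elias's
arguments, and the strict inequality follows from the Kochen--Specker theorem.
The main work is the bound $\alpha_q\le1-c_0$.

Zakharov \cite{Zakharov} proved that measurable basis-free sets have normalized
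surface measure bounded away from $1$, uniformly in the dimension; see
\cite{CDMVZ} for recent work on $S^2$.  Surface measure cannot be used to sample
a code, since independent uniform vectors are almost never orthogonal.  We need
a finitely supported measure with the same property.  Like Zakharov, we pass to
subspaces and use hypercontractivity to control the change in density, but we do
so within a finite set of sign vectors.  For a single coordinate, large sets of
vectors with orthogonal tuples in all their large subsets were constructed by
Alon and Szegedy \cite{AS}.

For a power of two $m\ge4$, let $E_m=\{v\in\{\pm1\}^m:\prod_iv_i=1\}$.  The
\emph{half-cube} on an orthonormal system $e_1,\dots,e_m$ is the set of unit
vectors
\[
        \cQ=\Bigl\{m^{-1/2}\sum_{i=1}^mv_ie_i:v\in E_m\Bigr\}.
\]
We call $m$ its dimension.  For $m\ge8$, a \emph{random split} of $\cQ$ is
defined as follows.  Choose independently a uniform permutation $\pi$ of $[m]$
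and a uniform $v\in E_m$, and put $f_i=v_{\pi(i)}e_{\pi(i)}$.  The two
\emph{children} of $\cQ$ are the half-cubes on the systems
\[
        \Bigl(\frac{f_{2j-1}+f_{2j}}{\sqrt2}\Bigr)_{j\le m/2}
        \qquad\text{and}\qquad
        \Bigl(\frac{f_{2j-1}-f_{2j}}{\sqrt2}\Bigr)_{j\le m/2}.
\]
Their spans are orthogonal.  Since $m/2$ is even, both children are subsets of
$\cQ$.

\begin{lemma}\label{lem:split}
Let $F$ have density $p$ in a half-cube of dimension $m\ge8$.  Its density in
either child of a random split has mean $p$ and variance at most
\[
        C_1\left(\frac{p^{3/2}}m+\frac p{m^2}\right),
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Identify the half-cube with the group $E_m$, and regard $F$ as a subset of it.
The characters are $\chi_T(v)=\prod_{i\in T}v_i$, where $T$ and its complement
give the same character.  Choose one representative with $|T|\le m/2$ for each.
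The Fourier coefficients $g_T$ of the indicator of $F$ satisfy
$g_\varnothing=p$ and $\sum_Tg_T^2=p$.

Given $\pi$, each child is a uniformly random coset of the subgroup
\[
        H_\pi=\Bigl\{v:v_{\pi(2j-1)}=v_{\pi(2j)}\text{ for all }j,\quad
        \prod_jv_{\pi(2j)}=1\Bigr\}.
\]
So the density has mean $p$, and its variance is
\begin{equation}\label{eq:variance}
        \sum_{T\ne\varnothing}g_T^2\,\bbP[\chi_T=1\text{ on }H_\pi].
\end{equation}
The character $\chi_T$ is trivial on $H_\pi$ precisely when $T$ is a union of
pairs $\{\pi(2j-1),\pi(2j)\}$ or meets every pair exactly once.  The second event
has probability at most $2^{m/2}/\binom m{m/2}=O(m^{-2})$.  The first requires
$|T|=2r$ for an integer $r$, and then has probability
\[
        \binom{m/2}r\Big/\binom m{2r}\le\binom{m/2}r^{-1}.
\]
This is $O(m^{-1})$ for $r=1$ and $O(m^{-2})$ for $2\le r\le m/4$.

It remains to bound the coefficients with $|T|=2$.  Bonami's hypercontractive
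inequality \cite[Chapter~9]{OD} states that
\[
        \sum_T3^{-|T|}\widehat f(T)^2\le\|f\|_{4/3}^2
\]
for every real function $f$ on $\{\pm1\}^m$ with the uniform measure.  Apply it
to the indicator of $F$ in the full cube.  This function has mean $p/2$ and
coefficients $g_T/2$, so $\sum_{|T|=2}g_T^2\le36(p/2)^{3/2}$.  Substituting these
bounds into \eqref{eq:variance} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:finite}
There is an absolute constant $c_1>0$ such that $\alpha_q\le1-c_1$ for all
$q\ge3$.
\end{lemma}

\begin{proof}
Fix a power of two $m_0\ge4$ so large that
\begin{equation}\label{eq:m0}
        \sum_{j\ge1}\varepsilon_j\le\frac14,
        \qquad\text{where}\quad
        \varepsilon_j:=16C_1m_0^{-1/2}j^2(j+1)^22^{-j}.
\end{equation}
If $q<m_0$, the uniform measure on one basis gives $\alpha_q\le1-1/m_0$.  Assume
from now on that $q\ge m_0$.

Given $F\subset S^{q-1}$, call a half-cube of dimension $2^jm_0$ \emph{good} if
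the density of $F$ in it is at most
\[
        \theta_j:=\frac1{m_0}\left(\frac14+\frac1{2(j+1)}\right).
\]
For a good half-cube with $j\ge1$, the variance in \cref{lem:split} is at most
$2C_12^{-j}m_0^{-5/2}$, while $\theta_{j-1}-\theta_j=1/(2j(j+1)m_0)$.  By
Chebyshev's inequality, both children are good with probability at least
$1-\varepsilon_j$.

For $j=0$, note that the rows of the Sylvester Hadamard matrix of order $m_0$ lie
in $E_{m_0}$.  Multiplying all of them by one uniform element of $E_{m_0}$ gives a
random orthonormal system of $m_0$ vectors, each uniform in the half-cube.  If the
half-cube is good, this system avoids $F$ with probability at least
$1-m_0\theta_0=1/4$.  By induction on $j$, every good half-cube contains an
orthonormal basis of its span that avoids $F$.

Write $q=m+r$, where $m=2^jm_0$ and $0\le r<m$, and fix a half-cube $\cQ$ of
dimension $m$ in $\bbR^q$.  We construct a random $r$-dimensional subspace $W$ by
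a procedure that does not depend on $F$.  Start with $W=0$ and with $\cQ$ as the
current half-cube.  While the current dimension exceeds $m_0$, perform a random
split.  Add the span of the first child to $W$ if this keeps $\dim W\le r$, and in
either case continue with the second child.  Throughout, $r-\dim W$ is less than
the current dimension.  On reaching dimension $m_0$, complete $W$ using the first
$r-\dim W$ vectors of the random orthonormal system described above.

If $\cQ$ is good, then by \eqref{eq:m0} all the children created are good with
probability at least $3/4$.  Hence $W$ has an orthonormal basis avoiding $F$ with
probability at least $3/16$.

There are finitely many possible subspaces $W$.  For each of them, fix a half-cube
$\cQ_W$ spanning the $m$-dimensional space $W^\perp$.  Define the finitely
supported measure
\[
        \nu:=\frac12\operatorname{Unif}(\cQ)
        +\frac12\,\bbE\bigl[\operatorname{Unif}(\cQ_W)\bigr].
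\]
Suppose that $\nu(F)\le1/(64m_0)$.  Then $\cQ$ is good, and the expected density of
$F$ in $\cQ_W$ is at most $1/(32m_0)$.  By Markov's inequality, $\cQ_W$ fails to be
good with probability at most $1/8<3/16$.  So, for some outcome, both $W$ and
$W^\perp$ have orthonormal bases avoiding $F$.  The complement of $F$ is therefore
not basis-free.  This proves the lemma with $c_1=1/(64m_0)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:vector}]
The band $\{u\in S^{q-1}:|u_1|<q^{-1/2}\}$ is basis-free, because the squared first
coordinates of an orthonormal basis sum to $1$.  Averaging over rotations shows
that $\alpha_q$ is at least the normalized surface measure of this band.  That
measure is positive for every $q$ and tends to $\bbP[|g|<1]$, where $g$ is a
standard Gaussian.  Together with \cref{lem:finite}, this gives
$c_0\le\alpha_q\le1-c_0$.

The Kochen--Specker theorem states that for $q\ge3$ there is a finite collection of
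orthonormal bases of $\bbR^q$ such that no set meets each of them in exactly one
vector.  See \cite{KS}; for all $q\ge3$ it also follows from Gleason's theorem
\cite{Gleason} by compactness.  Let $t$ be the number of bases, and let $\nu$ be
the average of their uniform measures.  The complement of a basis-free set meets
every basis, so it meets at least one of them twice.  Its measure is thus at least
$(t+1)/(tq)$.  Hence $\alpha_q<1-1/q$.

Now let $C$ be a finite vector list-$L$ code.  Go through the coordinates in order.
By the definition of $\alpha_q$, in each coordinate we can keep at least an
$\alpha_q$ fraction of the remaining words so that their entries form a basis-free
set.  At most $L$ words remain at the end.  Therefore
\begin{equation}\label{eq:vector-upper}
        V_{q,L}(n)\le L\alpha_q^{-n}.
\end{equation}

Conversely, let $\alpha_q<\alpha<1$.  Choose a measure $\nu$, supported on $s$
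points, under which every basis-free set has measure at most $\alpha$.  Take $L$
so large that $2^s\alpha^{L+1}<1$, and put
\[
        p=(2^s\alpha^{L+1})^n,\qquad M=\lfloor p^{-1/L}\rfloor.
\]
Sample $M$ words independently from $\nu^{\otimes n}$.  The support of $\nu$ has at
most $2^s$ basis-free subsets, so any given $L+1$ samples violate the code
condition with probability at most $p$.  The expected number of violations is at
most $\binom M{L+1}p\le M/2$.  For some outcome, deleting one sample from each
violation leaves at least $M/2$ samples and no violation.  No word then occurs more
than $L$ times, so $V_{q,L}(n)\ge M/(2L)$ and
\[
        \liminf_{n\to\infty}V_{q,L}(n)^{1/n}\ge2^{-s/L}\alpha^{-1}.
\]
Let $L\to\infty$ and then $\alpha\to\alpha_q$.  Together with
\eqref{eq:vector-upper}, this completes the proof.
\end{proof}

\section{On the ternary case}

\cref{thm:main} does not cover $\ell=2$.  In particular, we do not decide whether
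ternary list-$L$ codes have base below $3/2$ when $L\ge3$.  The assumption
$\ell\ge3$ enters only in \eqref{eq:slack}.  Without the extra factors $1+t/5$, the
left-hand side there would be
\[
        \frac{(\ell-2)t}2.
\]
This is the room that pays for the saving on distant pairs, and it vanishes when
$\ell=2$.  The descent in \cref{sec:descent} has no such restriction.  An analogue
of \cref{lem:overlap} for $\ell=2$, with any $\tau>0$ depending on $\delta$ and $L$,
would therefore settle the remaining case.

The two theorems also leave a quantitative question each.  We have not estimated
the constant $c(q,\ell,L)$; for fixed $q$ and $\ell$, random coding shows that it is
$O(1/L)$.  Over $S^2$, the base is at most $3/2$ for $L=2$ by \cite{BK2,DF}, and it
exceeds $3/2$ for all large $L$ by \cref{thm:vector}.  We do not know the first
list size at which it does so.

\end{document}
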